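# Certifying Optimal Transport: The Sample Complexity of the $c$-Rectified Flow Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum of the $c$-rectified flow loss was proposed as a way to check that a coupling is optimal without solving the optimal transport (OT) problem. We determine how many samples such a check needs, whatever statistic it uses. We consider smooth, strongly convex costs and straight couplings with Lipschitz displacement on $[0,1]^d$. If the source density is known to be uniform up to an error $\eta\in[1/n,1/2]$, the smallest optimality gap that $n$ sample pairs can detect is
$$n^{-2/d}\exp\big(-\Theta(\sqrt{\log n\,\log(1/\eta)})\big).$$
For fixed $\eta$, checking a solution is therefore as hard as estimating one, up to a subpolynomial factor. If the source is exactly uniform and $d\ge5$, the rate becomes $\Theta(n^{-4/d})$, so about the square root of the number of samples suffices. Re-solving the empirical OT problem cannot achieve this saving. The main construction writes the law of $K$ samples of a rotation field as a signed combination of such laws for approximate gradient fields.

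## 1 Introduction

Let $(X_0,X_1)$ be a coupling of two distributions $\pi_0,\pi_1$ on $\mathbb R^d$, and let $c$ be a convex cost. Its *optimality gap* in the Monge–Kantorovich problem is
$$\Delta_{X,c}=\mathbb E[c(X_1-X_0)]-\inf_{Y_0\sim\pi_0,\ Y_1\sim\pi_1}\mathbb E[c(Y_1-Y_0)].$$
Rectified flow [LGL22] lowers this gap, but it stops at any *straight* coupling, one whose interpolation paths $X_t=tX_1+(1-t)X_0$ do not collide. A straight coupling may still contain a rotation that makes it suboptimal. The $c$-rectified flow of Liu [Liu22] is designed to remove the rotation through the regression problem
$$\ell^*_{X,c}=\inf_f\int_0^1\mathbb E\big[m_c(X_1-X_0;\nabla f_t(X_t))\big]\,dt,\qquad m_c(x;y)=c(x)-x^\top y+c^*(y).\tag{1}$$
Liu proposes $\ell^*_{X,c}=0$ as an optimality criterion that avoids solving the OT problem. He asks for bounds on the gap itself and for a statistical analysis of the method.

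Hertrich, Chambolle and Delon [HCD25] showed that the criterion needs assumptions on the supports. Under further assumptions, Chambolle and Hertrich [CH26] identified the limits of a minibatch variant, and Wang, Xu, Liu and Zhou [WXLZ26] obtained convergence rates and a rate-optimal estimator of the OT map. These works leave open how well optimality can be *checked* from samples.

**This work.** We answer this question on a class of couplings for which the population criterion is reliable. Let $d\ge2$ and $\Omega=[0,1]^d$, and let $c\in C^2(\mathbb R^d)$ satisfy $I\preceq\nabla^2c\preceq\kappa I$. For $0\le\eta\le1/2$, let $\mathcal C_\eta$ consist of the couplings
$$X_0\sim\varrho,\qquad X_1=X_0+\nabla c^*(v(X_0)),\tag{2}$$
where $\varrho$ is a density on $\Omega$ with $|\varrho-1|\le\eta$, and $v\colon\Omega\to\mathbb R^d$ is $\frac12$-Lipschitz. For the quadratic cost, $v$ is the displacement. All these couplings are straight, and $\ell^*_{X,c}$ and $\Delta_{X,c}$ agree up to constant factors (Lemma 2.1).

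A test, possibly randomized, sees $n$ independent copies of $(X_0,X_1)$. It must decide between $\Delta_{X,c}=0$ and $\Delta_{X,c}\ge\varepsilon$. Let $\varepsilon_n(\eta)$ be the infimum of the $\varepsilon$ for which some test has worst-case error probabilities over $\mathcal C_\eta$ summing to at most $1/3$.

**Theorem 1.1.** *There is $C=C(d,\kappa)$ such that the following hold for $n\ge C$.*

*i) (Unknown source.) Let $1/n\le\eta\le1/2$ and $\Lambda=\sqrt{\log n\,\log(1/\eta)}$. Then*
$$n^{-2/d}e^{-C\Lambda}\le\varepsilon_n(\eta)\le n^{-2/d}e^{-\Lambda/C}.$$

*ii) (Known source.) If $d\ge5$, then*
$$C^{-1}n^{-4/d}\le\varepsilon_n(0)\le Cn^{-4/d}.$$
*If $2\le d\le4$, then $\varepsilon_n(0)=n^{-1/2-2/d+o(1)}$.*

*iii) (Re-solving.) Some coupling in $\mathcal C_0$ has $\Delta_{X,c}\ge n^{-2/d}e^{-C\sqrt{\log n}}$, and yet with probability at least $1-C/n$ the observed pairing is a $c$-optimal coupling of its two empirical marginals.*

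*The same statements hold with $\ell^*_{X,c}$ in place of $\Delta_{X,c}$.*

For $d\ge5$, the rate $n^{-2/d}$ is that of the empirical OT cost [CRL+20, MN24]. It is also the squared-error rate for estimating a Lipschitz OT map [HR21, MBNW24]. By i), no implementation of (1), and no other criterion, improves on it by a power of $n$ unless the source density is known to polynomial accuracy. For $d\ge5$, an uncertainty of one percent in that density raises the sample complexity from $\Theta(\varepsilon^{-d/4})$ to $\varepsilon^{-d/2+o(1)}$.

**Earlier methods.** The standard sample-based check compares the observed pairing with the empirical optimum, as in the Monge gap of Uscidda and Cuturi [UC23]. The results of [CRL+20, MN24] give it accuracy $O(n^{-2/d})$ for $d\ge5$. The lower bounds for OT estimation in [HR21, MN24, KW26] concern unpaired samples and do not apply when the pairing is revealed. We know of no earlier minimax rates for the present problem.

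Our construction combines three known ideas:

- Alberti's Lusin-type theorem for gradients [Alb91];
- interpolation at squares, as in Špalek's dual polynomial for OR [Špa08];
- moment matching [LNS99, WY19].

Our tests use polynomial correction for an unknown design density, in the spirit of [RLTV08], and differences between close design points, as in variance estimation [RLTV08, SGWH20].

**Notation.** We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Constants $C$ depend only on $d,\kappa$ and may change between lines. Terms $o(1)$ are uniform in $\eta$ and in the coupling. In (1), $c^*$ is the convex conjugate and $f$ ranges over locally Lipschitz functions on $\mathbb R^d\times(0,1]$. Since $v(X_0)=\nabla c(X_1-X_0)$, we regard the sample as $(x_i,v(x_i))_{i\le n}$, and call $(x_i)$ the *design*.

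**Outline.** Section 2 relates optimality to the Helmholtz decomposition. Section 3 gives the main construction. Section 4 proves the lower bounds and part iii). Section 5 gives the matching tests.

## 2 Optimality and the Helmholtz Decomposition

Let $P$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto the complement of $\{\nabla\psi:\psi\in H^1(\Omega)\}$. Thus $\|Pv\|$ is the distance from $v$ to the gradient fields.

**Lemma 2.1.** *Every coupling in $\mathcal C_{1/2}$ satisfies*
$$C^{-1}\|Pv\|^2\le\ell^*_{X,c}\le\Delta_{X,c}\le C\|Pv\|^2.$$

*Proof.* The field $g=\nabla c^*\circ v$ is $\frac12$-Lipschitz. Hence $T_t=\mathrm{id}+tg$ is bi-Lipschitz, as is $(x,t)\mapsto(T_tx,t)$. This gives straightness and justifies the chain rules below almost everywhere. We prove the three inequalities in order.

i) Given $f$, put $\psi_t=f_t\circ T_t-t\,c\circ g$. Since $\nabla c(g)=v$,
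$$\nabla\psi_t-v=(DT_t)^\top(\nabla f_t\circ T_t-v).$$
So $\|Pv\|\le\frac32\|\nabla f_t\circ T_t-v\|$. Now use $m_c(g;y)\ge|y-v|^2/(2\kappa)$ and $\varrho\ge\frac12$.

ii) By Kantorovich duality [Vil09, Theorem 5.10], the optimal cost equals $\mathbb E[f_1(X_1)-\varphi(X_0)]$ for some continuous $\varphi$, where
$$f_t(y)=\min_{x\in\Omega}\{\varphi(x)+t\,c((y-x)/t)\}.$$
The envelope theorem gives $\partial_tf+c^*(\nabla f)=0$ almost everywhere. Therefore, for $\tau>0$,
$$\int_\tau^1m_c(X_1-X_0;\nabla f_t(X_t))\,dt=(1-\tau)c(X_1-X_0)-f_1(X_1)+f_\tau(X_\tau).$$
Use $f_\tau(X_\tau)\le\varphi(X_0)+\tau c(X_1-X_0)$, take expectations, and let $\tau\to0$.

iii) Write $v=\nabla\psi+Pv$, and let $\mathcal M$ be the Hardy–Littlewood maximal function of $|Pv|1_\Omega$. We need a variant of the usual pointwise Sobolev inequality [Haj96]. For Lebesgue points $x,y$ of $\psi$ and $z=|x-y|$,
$$|\psi(y)-\psi(x)-v(x)^\top(y-x)|\le\tfrac38z^2+Cz\,(\mathcal M(x)+\mathcal M(y)).\tag{3}$$

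To prove it, subtract a linear function from $\psi$ so that $v(x)=0$. Then $|\nabla\psi(p)|\le\frac12|p-x|+|Pv(p)|$. Let $\psi_\rho(p)$ be the mean of $\psi$ over the cube $(1-\rho)p+\rho\Omega$, which contains $p$ and lies in $\Omega$. Both $|\nabla\psi_\rho(p)|$ and $|\partial_\rho\psi_\rho(p)|/\sqrt d$ are at most the mean of $|\nabla\psi|$ over this cube. With $\rho=az$ and $a\le1/\sqrt d$, integration in $\rho$ and along the segment $[x,y]$ gives
$$|\psi(p)-\psi_\rho(p)|\le Caz\,(z+\mathcal M(p))\qquad(p=x,y),$$
$$|\psi_\rho(y)-\psi_\rho(x)|\le(\tfrac14+Ca)z^2+Ca^{-d}z\,\mathcal M(x).$$
A small $a=a(d)$ yields (3).

Every coupling of $\pi_0,\pi_1$ has the form $(Y,T_1X)$ with $X,Y\sim\pi_0$. By strong convexity and (3),
$$\begin{aligned}c(T_1X-Y)-c(T_1X-X)&\ge-v(X)^\top(Y-X)+\tfrac12|Y-X|^2\\&\ge\psi(X)-\psi(Y)-C(\mathcal M(X)+\mathcal M(Y))^2.\end{aligned}$$
Take expectations and apply the $L^2$ maximal inequality. ∎

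It therefore suffices to study tests of $Pv=0$ against $\|Pv\|^2\ge\varepsilon$.

## 3 Hiding a Rotation from $K$ Samples

Fix a nonzero, divergence-free, $1$-Lipschitz field $\xi\in C_c^\infty((0,1)^d;\mathbb R^d)$. We first construct sets on which $\xi$ nearly equals a gradient. We then combine these sets with signed weights so that $K$ samples cannot see what was removed.

Fix an integer $K\ge1$ and put $J=2K$ and $M=4dK^2$. Let $R\ge4M$ be an integer with $2\sqrt d/R<\operatorname{dist}(\operatorname{supp}\xi,\partial\Omega)$. For $1\le j\le J$ and $1\le i\le d$, give $x\in\Omega$ the label
$$a_{j,i}(x)=\lfloor M\{R^jx^{(i)}\}\rfloor\in\{0,\dots,M-1\},$$
where $x^{(i)}$ is the $i$-th coordinate and braces denote the fractional part. A *cut* is a family $I=(I_{j,i})$ of nonempty sets of labels. It leaves the set
$$A_I=\{x\in\Omega:\ a_{j,i}(x)\notin I_{j,i}\ \text{for all }j,i\}.$$

**Lemma 3.1.** *For every cut $I$ there is $f_I\in C_c^\infty((0,1)^d)$ with*
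$$\|\nabla^2f_I\|_\infty\le CK^5R,\qquad|\nabla f_I-\xi|\le\sqrt d\,R^{-J}\ \text{ on }A_I.$$

*Proof.* Choose one label in each $I_{j,i}$. The points with that label form parallel slabs of width $R^{-j}/M$. For fixed $j$, the midplanes of these slabs form a grid of cubes of side $R^{-j}$. Keep the cubes that meet $A_I$.

A point of $A_I$ is at distance at least $R^{-j}/(2M)$ from the boundary of its level-$j$ cube. Since $R\ge4M$, each kept cube $Q$ of level $j+1$ lies in a kept cube $Q'$ of level $j$. Let $x_Q$ be the center of $Q$. Put $b_Q=\xi(x_Q)-\xi(x_{Q'})$, with $b_Q=\xi(x_Q)$ at level one. At level $j$ we have $|b_Q|\le\sqrt d\,R^{1-j}$.

Take standard cutoffs $\chi_Q\in C_c^\infty(Q)$ that equal one at distance at least $R^{-j}/(4M)$ from $\partial Q$, and define
$$f_I(x)=\sum_Q\chi_Q(x)\,b_Q^\top(x-x_Q).$$
Each level contributes at most $CRM^2$ to the Hessian, and $JM^2\le CK^5$. At a point of $A_I$ the gradient telescopes to $\xi(x_Q)$, where $Q$ is its level-$J$ cube. Finally, all nonzero terms are supported within $2\sqrt d/R$ of $\operatorname{supp}\xi$. ∎

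**Lemma 3.2.** *There are real weights $\alpha_I$ with $\sum_I|\alpha_I|\le17^{dJ}$ such that*
$$\sum_I\alpha_I\prod_{k=1}^K1_{A_I}(x_k)=1\qquad\text{for all }x_1,\dots,x_K\in\Omega.$$

*Proof.* Consider one pair $(j,i)$, and let $S$ be the set of labels of the $K$ points. A uniformly random set of $m$ labels avoids $S$ with probability
$$F_S(m)=\prod_{l=0}^{|S|-1}\frac{M-m-l}{M-l}.$$
This is a polynomial of degree at most $K$ with $F_S(0)=1$. Lagrange interpolation at the nodes $m_k=1+k^2\le M$, $0\le k\le K$, gives
$$\sum_kw_kF_S(m_k)=1,\qquad w_k=\prod_{l\ne k}\frac{1+l^2}{l^2-k^2}.$$
The numerator of $w_k$ is at most $4(K!)^2/(1+k^2)$, because $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$. The denominator has absolute value $(K!)^2$ for $k=0$, and $(K-k)!(K+k)!/2\ge(K!)^2/2$ otherwise. Hence
$$\sum_k|w_k|\le\sum_{k\ge0}\frac8{1+k^2}<17.$$
Spread the weight $w_k$ uniformly over the sets of $m_k$ labels. These sets are nonempty, and the weights do not depend on $S$. The product over the $dJ$ pairs $(j,i)$ gives $\alpha$. ∎

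We now introduce *types*. Each has a density, a smooth field $u$, and an *ideal field* $\bar u$ on $\Omega$.

| Type | Density | $u$ | $\bar u$ |
|---|---|---|---|
| $*$ | $1$ | $\xi$ | $\xi$ |
| $(I,t)$, $0\le t\le\eta$ | $1+t(1_{A_I}-\lvert A_I\rvert)$ | $\nabla f_I$ | $\xi$ on $A_I$, $\nabla f_I$ elsewhere |

Every density has mass one and is within $\eta$ of $1$. Also $|u-\bar u|\le\sqrt d\,R^{-J}$ everywhere. For a type $\tau$, let $\mu_\tau$ be the law of $(x,\bar u(x))$ when $x$ has the density of that type.

**Proposition 3.3.** *For $0<\eta\le1/2$, there are finitely supported distributions $q_0,q_1$ on types such that*
$$q_0(*)=0,\qquad q_1(*)\ge17^{-dJ}\Big(\frac{\eta}{2e}\Big)^K,$$
$$\sum_\tau q_0(\tau)\mu_\tau^{\otimes k}=\sum_\tau q_1(\tau)\mu_\tau^{\otimes k}\qquad\text{for all }k\le K.$$

*Proof.* Lemma 3.2 gives
$$\mu_*^{\otimes K}=\sum_I\alpha_I(1_{A_I}\mu_*)^{\otimes K},$$
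where we may drop the cuts with $|A_I|=0$.

The measure $\mu_{(I,t)}^{\otimes K}$ is a polynomial of degree at most $K$ in $t$. Its value at $t=1/|A_I|$ is $|A_I|^{-K}(1_{A_I}\mu_*)^{\otimes K}$. Extrapolate to this value from the admissible nodes $t_k=k\eta/K$, $0\le k\le K$. The absolute values of the Lagrange weights sum to at most
$$\Big(\frac K{\eta|A_I|}\Big)^K\sum_{k=0}^K\frac1{k!(K-k)!}\le\Big(\frac{2e}{\eta|A_I|}\Big)^K.$$
The powers of $|A_I|$ cancel, and we obtain
$$\mu_*^{\otimes K}=\sum_{\tau\ne*}\beta_\tau\mu_\tau^{\otimes K},\qquad\sum_\tau|\beta_\tau|\le17^{dJ}(2e/\eta)^K.$$
Comparing masses gives $Z:=\sum\beta_\tau^+=1+\sum\beta_\tau^-$. Set $q_0(\tau)=\beta_\tau^+/Z$ and $q_1(\tau)=\beta_\tau^-/Z$ for $\tau\ne*$, and $q_1(*)=1/Z$. This proves the identity for $k=K$. Taking marginals proves it for smaller $k$. ∎

## 4 Lower Bounds

We use the usual two-prior argument. Suppose one prior is supported on $Pv=0$, and another satisfies $\|Pv\|^2\ge\varepsilon$ with probability $1-o(1)$. If the resulting sample laws are within $1/2$ in total variation, the errors of any test sum to at least $1/2-o(1)>1/3$. By Lemma 2.1, this gives $\varepsilon_n\ge\varepsilon/C$.

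### 4.1 From Types to Couplings

Let $\Lambda$ be as in Theorem 1.1 i). For statements about a known source, take $\Lambda=\sqrt{\log n\log2}$ and use only types with uniform density. Set
$$K=\lceil2\log n/\Lambda\rceil,\qquad R=\lceil e^\Lambda\rceil,\qquad\theta=e^{-2\Lambda},\qquad h^{-1}=\lceil(ne^\Lambda)^{1/d}\rceil.$$
Then $K\le5\Lambda$, $K\log(1/\eta)\le3\Lambda$ and $R^{-J}\le n^{-4}$. The conditions on $R$ in Section 3 hold for large $n$.

Divide $\Omega$ into $N=h^{-d}$ cells of side $h$. A *configuration* assigns a type to each cell. On the cell $x_B+h\Omega$, evaluate the density and fields of its type at $(x-x_B)/h$, and multiply the fields by $h$. This defines $\varrho,u,\bar u$ on $\Omega$. Each cell has probability exactly $1/N$, so
$$\mathbb P(\text{some cell has more than }K\text{ design points})\le n(n/N)^K\le1/n.\tag{4}$$

The observations are noiseless, so even the tiny difference between $u$ and $\bar u$ must be hidden. We hide it with a random gradient field. Let $s=n^{-2}$, and let $\chi\in C_c^\infty((-1,1)^d)$ equal one on $[-\frac12,\frac12]^d$. Take $U_z$ uniform on $[-1,1]^d$, independent of each other and of everything else. Define
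$$W(x)=\nabla\sum_{z\in s\mathbb Z^d\cap\Omega}s\,\chi\Big(\frac{x-z}s\Big)U_z^\top(x-z),\qquad v=\theta(u+W).$$

**Lemma 4.1.** *For large $n$:*

*i) For every configuration and all values of the $U_z$, the pair $(\varrho,v)$ defines a coupling in $\mathcal C_\eta$. If $N_*$ cells have type $*$, then*
$$\|Pv\|^2=\theta^2h^2\|\xi\|^2\frac{N_*}N\ge n^{-2/d}e^{-C\Lambda}\frac{N_*}N.$$

*ii) For two priors on configurations, the total variation distance between the sample laws exceeds that between the laws of the ideal samples $(x_i,\bar u(x_i))_{i\le n}$ by at most $C/n$.*

*Proof.* i) We have $\operatorname{Lip}(W)\le C$ and $\operatorname{Lip}(u)\le C\Lambda^5e^\Lambda$, so $\operatorname{Lip}(v)\le\frac12$. The copies of $\xi$ are compactly supported and divergence-free, so $P$ fixes them. All other terms of $v$ are gradients.

ii) Call the design *separated* if its points are more than $2s$ apart in the maximum norm. This fails with probability at most $Cn^2s^d\le C/n$. Let $z_i$ be a lattice point nearest to $x_i$.

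Condition on the configuration, on a separated design, and on all $U_z$ other than $U_{z_1},\dots,U_{z_n}$. Then $W(x_i)$ equals $sU_{z_i}$ plus a constant. Replacing $u(x_i)$ by $\bar u(x_i)$ amounts to shifting $U_{z_i}$ by a vector of length at most $\sqrt d\,n^{-2}$. Together these shifts change the law by at most $C/n$ in total variation.

The modified sample $(x_i,\theta(\bar u+W)(x_i))_i$ is obtained from the ideal sample by a random operation that does not depend on the prior. Such an operation cannot increase total variation. ∎

### 4.2 Known Source

**Proposition 4.2.** *For $d\ge2$, we have $\varepsilon_n(0)\ge n^{-1/2-2/d}e^{-C\sqrt{\log n}}$. For $d\ge3$, we also have $\varepsilon_n(0)\ge n^{-4/d}/C$.*

*Proof.* For the first bound, the null prior gives each cell an independent type $(I,0)$, where the $I_{j,i}$ are independent uniform singletons. The alternative prior replaces each type by $*$ independently with probability $p=1/(4\sqrt N)$.

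Condition on a design with at most $K$ points per cell. In a given cell, the rescaled set $A_I$ contains all the design points with probability $q\ge1-dJK/M=1/2$. The ideal observations in the cell can therefore be generated from a coin. On heads, report the values of the rescaled $\xi$. On tails, draw $I$ conditioned on missing a point and report the values of $\bar u$.

The probability of heads is $q$ under the null and $q+p(1-q)$ under the alternative. The $\chi^2$ divergence between the coins is $p^2(1-q)/q\le p^2$. Over all cells it is at most $e^{1/16}-1$, so the total variation distance is below $1/4$. Under the alternative, $N_*\ge\sqrt N/8$ with probability $1-o(1)$. Now apply (4) and Lemma 4.1.

The second bound uses a simpler construction. Let $\chi_0\in C_c^\infty((0,1)^d)$ equal one on a ball, and let $\beta$ be a nonzero smooth function with compact support in that ball. Let $O(x)$ be the rotation by angle $\beta(x)$ in the first two coordinates. For $U$ uniform on the unit circle of that coordinate plane, set
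$$u_0(x)=\nabla\big(\chi_0(x)U^\top x\big),\qquad u_1(x)=O(x)u_0(x).$$
Since $u_0=U$ on the ball, $u_0(x)$ and $u_1(x)$ have the same law at every $x$. On the ball, the third component of $u_1$ vanishes while $\partial_3u_1$ is not identically zero. Hence $u_1$ is not a gradient, and $\inf_U\|Pu_1\|>0$ by compactness.

Tile $\Omega$ with cells of side $h'=\lceil(4n^2)^{1/d}\rceil^{-1}$. Fill them with independent rescaled copies of $u_0$ under the null and of $u_1$ under the alternative. Multiply by a small constant to make the fields $\frac12$-Lipschitz. The sample laws agree unless two design points share a cell, which has probability at most $1/8$. A gradient on $\Omega$ is a gradient on each cell, so the alternative satisfies $\|Pv\|^2\ge h'^2/C$. ∎

### 4.3 Unknown Source

*Proof of the lower bound in Theorem 1.1 i).* Draw the types independently from $q_0$ under the null and from $q_1$ under the alternative. The cells in which the design points fall have the same law under both priors and are independent of the types. By Proposition 3.3, the ideal sample laws agree whenever each cell has at most $K$ points. By (4) and Lemma 4.1, the actual sample laws are within $C/n$ in total variation.

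Our bounds on $K$ give $q_1(*)\ge e^{-C_1\Lambda}$ for some $C_1=C_1(d)$. If $C_1\Lambda\le\frac12\log n$, then $Nq_1(*)\ge\sqrt n$. So $N_*/N\ge e^{-C_1\Lambda}/2$ with probability $1-o(1)$, and Lemma 4.1 i) gives the claim. Otherwise, Proposition 4.2 gives
$$\varepsilon_n(\eta)\ge\varepsilon_n(0)\ge n^{-2/d-1}\ge n^{-2/d}e^{-2C_1\Lambda}.\qquad∎$$

### 4.4 Re-solving the Empirical Problem

*Proof of Theorem 1.1 iii).* Give every cell type $*$ and take $W=0$. Lemmas 4.1 and 2.1 give the required gap.

With probability at least $1-C/n$, the design is separated and has at most $K$ points per cell. Since $M>K$, each cell then has a cut $I$ whose rescaled set $A_I$ contains its design points. Let $u,\bar u$ be the fields of the configuration with these types $(I,0)$. Choose $U_{z_i}=(\bar u-u)(x_i)/s$, and set all other $U_z$ to zero.

The resulting field $\theta(u+W)$ is a gradient and agrees with every observation. Its coupling is optimal by Lemma 2.1. Its support, which contains the observed pairs, is therefore $c$-cyclically monotone [Vil09, Theorem 5.10]. Thus no permutation improves the observed pairing. ∎

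## 5 Matching Tests

Both tests use half of the sample to subtract a gradient field, and the other half to estimate $\|Pv\|^2$ from the residual.

### 5.1 Subtracting a Gradient

Reject if no $\frac12$-Lipschitz gradient field agrees with the first half of the sample. This never happens under the null. Otherwise choose such a field $\hat v$. The choice can be made measurably, since the admissible fields form a compact set whose dependence on the data has closed graph.

Put $r=v-\hat v$, and let $D(x)$ be the distance from $x$ to the first half of the design. Then
$$Pr=Pv,\qquad\operatorname{Lip}(r)\le1,\qquad|r|\le D,$$
and $r$ is observed on the second half. The bound $\mathbb P(D(x)>\rho)\le e^{-n\rho^d/C}$ gives
$$\mathbb E D(x)^2\le Cn^{-2/d}.\tag{5}$$
A union bound over a grid gives $\sup D\le b:=C(\log n/n)^{1/d}$ with probability $1-o(1)$. Let $\mathcal E$ be the event that $\hat v$ exists and $\sup D\le b$. It suffices to bound the errors on $\mathcal E$.

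### 5.2 Unknown Source

We estimate averages of $r$ on cells that are mostly empty, replacing division by the unknown cell mass with a geometric series.

*Proof of the upper bound in Theorem 1.1 i).* Condition on the first half of the sample, assuming $\mathcal E$. In this proof set
$$K=\lceil\log n/\Lambda\rceil,\qquad h^{-1}=\lceil(ne^{\Lambda/10})^{1/d}\rceil,\qquad N=h^{-d},\qquad\lambda=\frac n{8KN}\le1.$$
Form $2K$ batches from the second half, with independent Poisson sizes of mean $n/(8K)$. The data run out with probability $o(1)$, so we may analyze the batches as independent Poisson processes.

For a cell $B$ of side $h$, let $\lambda\hat q_B^{\,l}$ be the number of points of batch $l$ in $B$. Let $\lambda\hat m_B$ be the sum of $r$ over the points of batch one in $B$. The means of $\hat q_B^{\,l}$ and $\hat m_B$ are
$$q_B=N\int_B\varrho\in[1-\eta,1+\eta],\qquad m_B=N\int_Br\varrho.$$
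Define a piecewise constant field by
$$\hat r|_B=\hat m_B\sum_{k=1}^K\prod_{l=2}^k(1-\hat q_B^{\,l}).$$
Its mean $\bar r$ equals $(m_B/q_B)(1-(1-q_B)^K)$ on $B$. Since $m_B/q_B$ is an average of $r$ over $B$ and $\eta^K\le e^{-\Lambda}$,
$$\|\bar r-r\|\le\sqrt d\,h+e^{-\Lambda}b\le2\sqrt d\,h\tag{6}$$
for large $n$.

The second moments of $\hat q_B^{\,l}$ and $1-\hat q_B^{\,l}$ are at most $4/\lambda$, and $|\hat m_B|\le b\,\hat q_B^{\,1}$. Using $K\Lambda\le2\log n$ and $K=O(\sqrt{\log n})$, we get
$$\mathbb E|\hat r(x)|^2\le V:=b^2K^2(4/\lambda)^K\le n^{-2/d+1/5+o(1)}.$$
Different cells are independent. Hence $\mathbb E\langle\hat r-\bar r,g\rangle^2\le(V/N)\|g\|^2$ for every fixed $g$.

Build an independent copy $\hat r'$ from the other $K$ batches, and put $\hat S=\langle\hat r,P\hat r'\rangle$. Then
$$\mathbb E\hat S=\|P\bar r\|^2,\qquad\operatorname{Var}\hat S\le\frac{2V}N\|P\bar r\|^2+\frac{V^2}N\le\frac{3V^2}n.$$
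The standard deviation is at most $n^{-2/d-3/10+o(1)}$. This is $o(h^2)$, because $h^2\ge n^{-2/d-1/10}/4$.

Reject if $\hat S>5dh^2$. By (6), the mean is at most $4dh^2$ under the null and at least $9dh^2$ when $\|Pv\|\ge5\sqrt d\,h$. Chebyshev's inequality gives
$$\varepsilon_n(\eta)\le Ch^2\le Cn^{-2/d}e^{-\Lambda/(5d)}.\qquad∎$$

### 5.3 Known Source

Under a uniform source, $\|Pv\|^2$ depends only on the joint law of two observations. We can therefore use the closest pairs of design points, which lie at distance about $h:=n^{-2/d}$.

**A kernel for the projection.** Extend a field $u$ on $\Omega$ to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$ by $\tilde u(\sigma x)=\sigma u(x)$, where $\sigma$ ranges over diagonal sign matrices. The extension has mean zero, and gradients extend to gradients of even functions. Thus $P$ corresponds to the Fourier multiplier $I-\omega\omega^\top/|\omega|^2$, taken to be zero at $\omega=0$.

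Let $P_h$ have this multiplier times $e^{-h^2|\omega|^2}$. If $p_t$ is the heat kernel of $\mathbb T$, the corresponding convolution kernel is
$$k(y)=\int_{h^2}^\infty\big(\nabla^2p_t(y)-\operatorname{tr}(\nabla^2p_t(y))\,I\big)\,dt.$$
Each $k(y)$ is a symmetric matrix. Write $|y|$ for the distance to zero in $\mathbb T$. We have $|\nabla^2p_t(y)|\le Ct^{-d/2-1}e^{-|y|^2/(Ct)}$ for $t\le1$, and $|\nabla^2p_t|\le Ce^{-t}$ for $t\ge1$. Therefore $|k(y)|\le C(h+|y|)^{-d}$.

On $\Omega$, the operator $P_h$ has kernel
$$G(x,x')=\sum_\sigma k(x-\sigma x')\,\sigma.$$
It is self-adjoint and annihilates constant fields, so $G(x',x)=G(x,x')^\top$ and $\int G(x,x')\,dx'=0$. Put $z=|x-x'|$ and $\delta=\operatorname{dist}(x,\partial\Omega)$. For $\sigma\ne I$, the torus distance from $x$ to $\sigma x'$ is at least $\max(z,\delta)$.

*Proof of the upper bounds in Theorem 1.1 ii).* Abbreviate $r=r(x)$, $r'=r(x')$ and $G=G(x,x')$, and define
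$$H(x,x')=r^\top Gr'-\tfrac12r^\top Gr-\tfrac12r'^\top Gr'.$$
Let $\hat S$ be the average of $H$ over distinct pairs in the second half. Given the first half, it is a U-statistic with mean $\langle r,P_hr\rangle$.

*Bias.* Comparing multipliers gives
$$0\le\|Pr\|^2-\langle r,P_hr\rangle\le\frac12\sum_\sigma\iint_{\Omega^2}p_{h^2}(x-\sigma x')\,|r(x)-\sigma r(x')|^2\,dx\,dx'.$$
Since $|r(x)-\sigma r(x')|\le z+2D(x)1_{\sigma\ne I}$, the right side is at most
$$Ch^2+C\int_\Omega D(x)^2e^{-\delta^2/(Ch^2)}\,dx.$$
By (5), this has expectation at most $Ch^2+Cn^{-2/d}h\le Ch^2$.

*Variance.* On $\mathcal E$ we have $|H|\le2b^2|G|$, and hence $|\int H\,dx'|\le Cb^2\log n$. The variance formula for U-statistics gives, conditionally on the first half,
$$\operatorname{Var}\hat S\le\frac{Cb^4\log^2n}n+\frac C{n^2}\iint H^2.\tag{7}$$
To bound the last integral, write
$$H=\tfrac12r^\top G(r'-r)-\tfrac12(r'-r)^\top Gr'.$$
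The term $\sigma=I$ of $G$ is symmetric, so it contributes $-\frac12(r'-r)^\top k(x-x')(r'-r)$. It follows that
$$|H|\le C\frac{\min(z,b)^2}{(h+z)^d}+C\frac{z\,(D(x)+D(x'))}{(h+z+\delta)^d}.$$
By (5), $\mathbb E[1_{\mathcal E}\iint H^2]\le C(I_1+hI_2)$, where
$$I_1=\iint\frac{\min(z,b)^4}{(h+z)^{2d}},\qquad I_2=\iint\frac{z^2}{(h+z+\delta)^{2d}}.$$

For $d\ge5$, we have $I_1\le Ch^{4-d}$ and $I_2\le Ch^{3-d}$. Since $h^{-d}=n^2$, the last term of (7) contributes at most $Ch^4$.

For $d=2,3,4$, we have $I_1\le Cb^{4-d}\log n$, and $I_2$ is $O(1)$, $O(\log n)$ and $O(1/h)$, respectively. In each case $I_1+hI_2\le Cb^{4-d}\log n\le Cnb^4\log n$. The last term of (7) is then dominated by the first.

Combining bias and variance,
$$\mathbb E\Big[1_{\mathcal E}\,\big|\hat S-\|Pv\|^2\big|\Big]\le\rho_n:=C\big(n^{-4/d}+n^{-1/2-2/d}\log^2n\big).$$
Reject if $\hat S>20\rho_n$. By Markov's inequality, each error probability is at most $1/20+o(1)$ when testing $Pv=0$ against $\|Pv\|^2\ge40\rho_n$. Hence $\varepsilon_n(0)\le C\rho_n$. The first term of $\rho_n$ dominates for $d\ge5$ and the second for $d\le4$. With Proposition 4.2, this completes the proof of Theorem 1.1. ∎

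## 6 Discussion and Open Questions

1. The lower bounds hold for every class containing $\mathcal C_\eta$, but the tests use the Lipschitz bound. What is the rate when the source is known and the coupling has an arbitrary bounded target? Lemma 2.1 is not available there.

2. The source densities in Section 3 oscillate on many scales. How does the exponent change if the unknown density is Hölder continuous?

3. The known-source test uses the uniform distribution on a cube, and its constants depend on $d$. Does the rate $n^{-4/d}$ persist for a Gaussian source?

4. A trained flow can be evaluated at chosen inputs, which our lower bounds do not cover. How many such evaluations are needed to certify optimality, as a function of both $d$ and $\varepsilon$?
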